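\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tx}{\tilde x}
\newcommand{\bxi}{\bar\xi}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Shallow ReLU Networks with Designed Initialization Emulate\\ Every Efficient Trainer of Two-Layer Witness Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study which witness functions for two-sample testing a shallow ReLU network can learn in one pass of stochastic gradient descent (SGD), outside the neural tangent kernel (NTK) regime. Take any polynomial-time algorithm that fits a two-layer ReLU network with polynomially bounded weights to Boolean data. We construct a data-independent initialization of a \emph{two-layer} network from which plain SGD on the square loss approximates the output of that algorithm, for every data distribution. The width and the number of samples are polynomial, and the training inputs are padded with independent noise bits that are rarely nonzero. In this setting one hidden layer suffices for SGD to learn every parity. The statement fails for the linear loss of the NTK Maximum Mean Discrepancy (NTK-MMD) test: in finite precision, a two-layer network needs exponential width or sample size to correlate with a random parity, from any initialization. A third layer restores the emulation for the linear loss, without noise bits.
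\end{abstract}

\section{Introduction}

A neural network two-sample test trains a witness function on one part of the data and compares its two sample means on the rest. Cheng and Xie \cite{CX} proposed to train the witness by a single pass of SGD, with batch size one, on a loss that is linear in the network output. They showed that for a short training time the resulting statistic, called NTK-MMD, approximates the kernel MMD \cite{G} of the neural tangent kernel \cite{J}. Classification tests \cite{LO,CC,K} use the logistic or the square loss instead, and have training guarantees in the kernel regime \cite{KCC}. Classifiers designed by hand give minimax or nearly minimax tests for several classes of distributions \cite{GHP}.

Cheng and Xie closed by asking how their objective compares with those of classification tests, and what trained networks can offer to testing beyond the kernel description. For the two-layer networks in their experiments, the second question has a natural strongest form. \emph{If some efficient algorithm can find a good two-layer witness, can one pass of SGD on a two-layer network find it too?} Parities are a demanding case. Every parity is a small two-layer ReLU network and can be found by Gaussian elimination, but statistical query algorithms need exponential resources to learn parities \cite{Ke}. Guarantees for gradient training of two-layer networks cover sparse parities \cite{B}, almost full parities \cite{ACHK}, and input distributions that reveal the support \cite{DM}.

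The closest earlier work is that of Abbe and Sandon \cite{AS} and of Abbe, Kamath, Malach, Sandon and Srebro \cite{AKMSS}. They showed that SGD on a suitably built and initialized network emulates any efficient learner. Their networks use specially chosen activations and contain the circuit of the learner as a subnetwork, so the depth grows with the algorithm. In exchange, they can output any circuit and need no noise coordinates. We take from these papers the idea of using weights as write-once memory under the control of a clock. Finn and Levine \cite{FL} proved a related approximation theorem, also for deep networks. Chatziafratis, Roughgarden and Wang \cite{CRW} showed that online gradient descent on very simple models can carry out general computations when the training sequence is designed. With one hidden layer and i.i.d.\ samples, neither the architecture nor the order of the data is available to hold the program.

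We prove three results for Boolean data.
(i) With the square loss and rare noise bits appended to the input, SGD on a two-layer ReLU network emulates every efficient trainer of two-layer ReLU networks (Theorem \ref{thm:two}). To our knowledge, this is the first emulation theorem of this kind with one hidden layer.
(ii) With the linear loss and finite precision, two-layer networks fail on parities by an exponential margin, with or without noise bits (Theorem \ref{thm:lower}). The two objectives are therefore exponentially separated on the same architecture.
(iii) With the linear loss, three layers suffice for the emulation and no noise is needed (Theorem \ref{thm:three}).

These results describe what the training rule is capable of. The initialization is built from the algorithm being emulated, and the polynomial overhead is large. We make no positive claim for Gaussian initialization. The last section lists the remaining restrictions.

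\section{Method}

\subsection{Preliminary: witness tests}

Let $p,q$ be distributions on $\{0,1\}^d$. A sample is a pair $(x,y)$, where $y$ is a uniform sign, $x\sim p$ if $y=1$, and $x\sim q$ if $y=-1$. We test $H_0:p=q$. For a function $g$, put
\[
\Delta(g)=\E[y\,g(x)]=\tfrac12(\E_pg-\E_qg).
\]
Suppose that training has produced a witness $g$ and a positive bound $R\ge\|g\|_\infty$. On $n_{te}$ new samples we reject $H_0$ when
\begin{equation}\label{eq:test}
\frac1{n_{te}}\sum_{i=1}^{n_{te}}y_ig(x_i)>R\sqrt{\frac{2\log(1/\alpha)}{n_{te}}}.
\end{equation}
This is a form of the split statistic of \cite{CX}, with a threshold from Hoeffding's inequality.

\begin{lemma}\label{lem:test}
Conditionally on the training data, the test \eqref{eq:test} has level $\alpha$. Its power is at least $1-\beta$ if $\sqrt{n_{te}}\,\Delta(g)/R\ge\sqrt{2\log(1/\alpha)}+\sqrt{2\log(1/\beta)}$. Its power is always at most $\alpha\exp\big(\sqrt{2n_{te}\log(1/\alpha)}\,|\Delta(g)|/R\big)$.
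\end{lemma}

\subsection{One-pass training}

Write $\tx=(1,x)$, with coordinates $\tx_0,\dots,\tx_d$. A training input is $z=(1,x,\xi)$. The \emph{noise} $\xi\in\{0,1\}^k$ has i.i.d.\ Bernoulli($\pi$) coordinates and is drawn independently for each sample. A two-layer ReLU network of width $m$ is
\[
f(z)=\sum_{j=1}^m a_j\langle w_j,z\rangle_+,\qquad s_+=\max(s,0).
\]
SGD with batch size one and constant step size $\eta$ takes a fresh sample at each step and updates
\begin{equation}\label{eq:sgd}
w_j\leftarrow w_j+\eta\rho\,a_j\mathbf 1\{\langle w_j,z\rangle>0\}z,\qquad
a_j\leftarrow a_j+\eta\rho\,\langle w_j,z\rangle_+ .
\end{equation}
Here $\rho=y-f(z)$ for the \emph{square loss} $\frac12(f-y)^2$, and $\rho=y$ for the \emph{linear loss} $-yf$ of NTK-MMD. As in \cite{CX}, the witness after $T$ steps is the change in the network function. We evaluate it on inputs without noise:
\[
g(x)=f_T(1,x,0)-f_0(1,x,0).
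\]
A three-layer ReLU network is $f(x)=\sum_ia_i\big(c_i+\sum_j\Gamma_{ij}\langle w_j,\tx\rangle_+\big)_+$. All its parameters are trained with one step size, and its witness is $f_T-f_0$.

\subsection{Trainers}

A \emph{trainer of size $S$} is a Boolean circuit with at most $S$ gates of fan-in two. It reads $n$ samples and outputs vectors $u_1,\dots,u_K\in\{-S,\dots,S\}^{d+1}$, which describe the network
\[
h(x)=\frac1W\sum_{\kappa=1}^K s_\kappa\langle u_\kappa,\tx\rangle_+ .
\]
The signs $s_\kappa$ and the positive integer $W$ are fixed, and $d,n,K,W\le S$.

Any polynomial-time algorithm that outputs a two-layer ReLU network with polynomially bounded weights gives a trainer of polynomial size, up to any inverse polynomial rounding error. For a randomized algorithm we draw its coins in advance, which makes the initializations below random.

\subsection{Computing through the residual}

In \eqref{eq:sgd} the neurons interact only through the scalar $\rho$. With the square loss this is enough to pass a signal. A neuron with a large output makes $\rho$ large, which raises the preactivations of active neurons of the opposite sign and lowers those of the same sign. The noise decides which neurons are active together, and so provides the wiring.

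A signal passed in this way loses strength at each step. To restore it, we give each neuron a noise pattern at which a large residual is permanently present and the neuron is initially inactive. A small push makes the neuron active there, and the next visit moves it by a large amount. This gives NOR gates and a clock with only a constant number of different scales, so that logarithmic precision is enough.

The answer must finally be written into first-layer weights, which can move only along the inputs that happen to arrive. We arrange that at one noise pattern the residual is a linear function $\langle\psi,\tx\rangle$ chosen by the circuit. A neuron active there drifts along $\Sigma\psi$, where $\Sigma=\E\,\tx\tx^\top$. The circuit estimates $\Sigma$ and solves for $\psi$.

With the linear loss, $\rho$ does not depend on the network. The neurons then do not interact at all, which leads to the lower bound.

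\section{Theoretical properties of one-pass training}

All proofs are in the appendices.

\subsection{Two layers with the square loss}

\begin{theorem}[Emulation with one hidden layer]\label{thm:two}
Fix $c>0$. For every trainer of size $S$ and every $\delta\in(0,1/2)$, there are a noise dimension $k=O_c((S/\delta)^c)$, a noise rate $\pi\le\delta/k$, an initialized two-layer ReLU network of width $m$, a step size $\eta$ and a number of steps $T$ with the following property. For every law $P$ on $\{0,1\}^d\times\{\pm1\}$, $T$ steps of SGD on the square loss give
\[
\|g-h\|_{L^2(P)}\le\delta\qquad\text{with probability at least }1-\delta .
\]
Here $h$ is the output of the trainer on $n$ of the training samples, taken at distinct positions determined by the noise alone. These samples are therefore i.i.d.\ from $P$.

The quantities $m,T,1/\eta,1/\pi$, and all parameters at all times, are bounded by a polynomial in $S/\delta$ that depends only on $c$. For an inverse polynomial $\zeta$, the conclusion persists if every parameter is perturbed arbitrarily by at most $\zeta$, at initialization and after each step. It also persists if only the first layer is trained.
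\end{theorem}

\begin{remark}[The noise]
The noise bits carry no information about the data or the time. Since $k\pi\le\delta$, a padded input equals $(1,x,0)$ with probability at least $1-\delta$. The theorem can thus be read as a statement about ordinary i.i.d.\ training on data that contain some rare irrelevant features of known rate.
\end{remark}

\begin{remark}[Precision]
We say that training has \emph{precision $b$} if each parameter is rounded, at initialization and after every step, to the nearest point of $2^{-b}\mathbb Z\cap[-2^b,2^b]$, with a fixed rule for ties. Theorem \ref{thm:two} holds with $b=O_c(\log(S/\delta))$.
\end{remark}

\subsection{The linear loss}

For a nonempty $I\subseteq[d]$, let $\chi_I(x)=(-1)^{\sum_{i\in I}x_i}$. In the \emph{parity alternative} $I$, the distributions $p$ and $q$ are uniform on $\{\chi_I=1\}$ and $\{\chi_I=-1\}$.

\begin{theorem}[Two layers fail]\label{thm:lower}
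There is $c_1>0$ such that the following holds for all large $d$. Train a two-layer network by one pass of SGD on the linear loss, with any activation, any data-independent initialization and step sizes, $k\le d$ noise bits, precision $b\le c_1d$, and $m,T\le2^{c_1d}$. Let $g_j$ be the contribution of neuron $j$ to $g$. Under a uniformly random parity alternative, with probability at least $1-2^{-c_1d}$,
\[
|\Delta(g)|\le2^{-6c_1d}\max_j\|g_j\|_\infty .
\]
For the ReLU activation, $|\Delta(g)|\le2^{-c_1d}\|g\|_\infty$ on the same event.
\end{theorem}

The proof applies Raz's memory lower bound \cite{R} to each neuron separately. The network as a whole may have exponentially more memory than that bound allows.

\begin{theorem}[Three layers suffice]\label{thm:three}
For every trainer of size $S$ and every $\delta\in(0,1/2)$, there are an initialized three-layer ReLU network, a step size $\eta$, a number of steps $T$ and a scale $\iota>0$ with the following property. For every training sequence in $\{0,1\}^d\times\{\pm1\}$, $T$ steps of SGD on the linear loss give
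\[
\|g/\iota-h\|_\infty\le\delta,
\]
where $h$ is the output of the trainer on the first $n$ samples. The network size, the parameters, $T$, $1/\eta$ and $1/\iota$ are polynomially bounded in $S/\delta$, and precision $O(\log(S/\delta))$ suffices.
\end{theorem}

\subsection{Testing power}

\begin{corollary}\label{cor:power}
Let $\alpha,\beta,\Delta_0\in(0,1/3)$. Suppose that for every $(p,q)$ in some class, a trainer of size $S$ achieves $\Delta(h)\ge\Delta_0$ with probability at least $1-\beta$. Then each of the networks of Theorems \ref{thm:two} and \ref{thm:three} gives a test \eqref{eq:test} of level $\alpha$ with power at least $1-3\beta$ on the class. The network size and the number of samples are polynomial in $S,1/\Delta_0,1/\beta$ and $\log(1/\alpha)$.
\end{corollary}

\section{Example: parity alternatives}

With $t=\sum_{i\in I}x_i$, we have
\begin{equation}\label{eq:parity}
\chi_I(x)=1-2t_++4\sum_{i=1}^{d-1}(-1)^{i+1}(t-i)_+ .
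\end{equation}
Gaussian elimination followed by \eqref{eq:parity} is therefore a trainer of size polynomial in $d$ and $n$. A parity consistent with $O((d+\log(1/\delta))/\delta)$ samples has error at most $\delta$ with probability at least $1-\delta$, by a union bound. So one two-layer network, initialized and trained as in Theorem \ref{thm:two}, learns all $2^d$ parities under all distributions of $x$. For testing we obtain the following separation.

\begin{corollary}\label{cor:parity}
Fix $\alpha,\beta\in(0,1/3)$, let $d\to\infty$, and use the test \eqref{eq:test}.

(i) Some two-layer ReLU network with the square loss and at most $d$ noise bits has power at least $1-\beta$ against every parity alternative. So does some three-layer ReLU network with the linear loss. Both have polynomial size, use polynomially many samples, and have precision $O(\log d)$.

(ii) Every two-layer ReLU network trained on the linear loss as in Theorem \ref{thm:lower}, with $n_{te}\le2^{c_1d}$, has power at most $\alpha+o(1)$ against some parity alternative.
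\end{corollary}

\section{Discussion}

The square loss and the linear loss have the same gradient when the network output is zero, so they agree at the start of training from a zero output. Beyond that point, and with a suitable initialization and noise bits, the square loss lets one hidden layer match any efficient trainer. The linear loss needs a second hidden layer to do so. A further consequence is that hardness for statistical queries does not by itself imply hardness for online SGD, even for two-layer ReLU networks.

Several questions remain. We do not know whether the noise bits can be removed from Theorem \ref{thm:two}, or whether the theorem holds for the logistic loss, whose residual is bounded. Theorem \ref{thm:lower} concerns one pass and bounds the mean discrepancy. It limits the test \eqref{eq:test}, and we do not claim the same limit for a permutation threshold, which can react to other differences between the laws of $g(x)$. Finally, it would be useful to know how much of this computational power survives under a random initialization that is not built from a trainer.

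\appendix

\section{Proof of Theorem \ref{thm:two}}

Throughout, ``polynomial'' means polynomial in $S/\delta$. Put $D=1+d+k$. All inputs satisfy
\begin{equation}\label{eq:pos}
1\le\langle z,z'\rangle\le D,\qquad\|z\|_1\le D,\qquad\|z\|_\infty\le1 .
\end{equation}
In particular, one update moves the preactivation of a neuron in the same direction at every input.

\subsection{The circuit}

\begin{lemma}\label{lem:circuit}
Let $\Sigma=\E_P\,\tx\tx^\top$. There are polynomially bounded integers $n'\ge n$ and $B\ge Q\ge1$, and a circuit of polynomial size, none depending on $P$, with the following property. The circuit maps $n'$ i.i.d.\ samples to $\psi_1,\dots,\psi_K\in\{-B,\dots,B\}^{d+1}$ such that, with probability at least $1-\delta/3$,
\[
\big\|\langle\Sigma\psi_\kappa/Q-u_\kappa/W,\ \tx\rangle\big\|_{L^2(P)}\le\frac{\delta}{3K}\qquad\text{for all }\kappa .
\]
Here $u_\kappa$ is the output of the trainer on the first $n$ samples.
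\end{lemma}

\begin{proof}
Let $v=u_\kappa/W$, so that $\|v\|_2\le2S^2$, and let $\lambda=\lceil6S^3/\delta\rceil^{-2}$. For $v_\lambda=(\Sigma+\lambda)^{-1}v$,
\[
\E\langle\Sigma v_\lambda-v,\tx\rangle^2=\lambda^2v^\top\Sigma(\Sigma+\lambda)^{-2}v\le\lambda\|v\|_2^2/4\le(\delta/6K)^2 .
\]
Let $\hat\Sigma$ be the empirical second moment of the $n'$ samples. Let $\psi_\kappa$ be $Q(\hat\Sigma+\lambda)^{-1}v$ rounded to integers, which can be computed in polynomial time. We may take $B=2S^2Q/\lambda+1$. The resolvent identity gives
\[
\|\psi_\kappa/Q-v_\lambda\|_2\le2S^2\lambda^{-2}\|\hat\Sigma-\Sigma\|_F+(d+1)/Q .
\]
We also have $\E\|\hat\Sigma-\Sigma\|_F^2\le(d+1)^2/n'$ and $\|\Sigma\tx\|_2\le(d+1)^{3/2}$. By Markov's inequality, polynomially large $n'$ and $Q$ suffice.
\end{proof}

Write this circuit with NOR gates $G_1,\dots,G_J$ in topological order, each with at most two inputs. Each sample supplies the $d+2$ bits $\tx_0,\dots,\tx_d,\mathbf 1\{y=1\}$. We arrange that each such bit enters exactly one gate, its \emph{reader}, and is the only input of that gate.

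The output is encoded as follows. For each $\kappa$ and each $l\in\{0,\dots,d\}$ there are $2B$ pairs of \emph{output gates}. In each pair one gate is marked $+1$ and the other $-1$. Exactly one gate of each pair has value $0$, and the marks of these gates sum to $-2s_\kappa\psi_{\kappa l}$.

\subsection{The construction}

\paragraph{Neurons.} Each neuron $j$ has a sign $s_j$. There are five kinds.
\begin{itemize}
\item \emph{Recorders}, of sign $+$, one for each input bit of the circuit. The $d+2$ recorders of one sample form a \emph{slot}.
\item \emph{Gates} $G_1,\dots,G_J$, of sign $+$.
\item \emph{Clocks} $C_0,\dots,C_{2J-1}$, where $C_i$ has sign $(-1)^i$.
\item \emph{Teachers}, of sign $+$, one for each output gate. A teacher inherits $\kappa$, $l$ and the mark from its gate.
\item \emph{Students} $\kappa=1,\dots,K$, of sign $s_\kappa$.
\end{itemize}
Let $N$ be their total number, which is polynomial. Gates and clocks are called \emph{relays}. The \emph{trigger} of $C_i$ is $C_{i-1}$ for $i\ge1$, and the trigger of $G_i$ is $C_{2i-1}$. The \emph{blockers} of a gate are its inputs in the circuit. The trigger and blockers of a relay are its \emph{senders}. The sender relation is acyclic. A trigger has the opposite sign to its relay, and a blocker has the same sign.

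\paragraph{Names.} We use the superimposed codes of \cite{KS}. Choose a positive multiple $\omega$ of $4$, depending only on $c$, with $N^{4/\omega}\le(S/\delta)^c$. Let $\nu$ be the least prime that is at least $\max(\omega,N^{4/\omega})$. Consider the graphs, on $\omega$ fixed points, of the polynomials of degree less than $\omega/4$ over $\mathbb F_\nu$. There are at least $N$ of them, each has size $\omega$, and any two share fewer than $\omega/4$ elements. Give a different one, called its \emph{name}, to each relay, slot and student. Then
\begin{equation}\label{eq:cf}
\text{no name is contained in a union of at most four other names.}
\end{equation}
Write $A_j$ for the name of $j$. A recorder carries the name of its slot. For a relay $j$, let $H_j$ be the union of $A_j$ and the names of its senders.

The noise consists of $\omega\nu$ name bits and $8\omega$ \emph{mode bits}, so $k=\omega\nu+8\omega$. We call $\xi$ an \emph{address} and identify it with its set of ones. Let $\bxi$ be its restriction to the name bits, and let $n_0$ be the number of zeros among the first $4\omega$ mode bits.

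\paragraph{Scales.} Let $1/\pi=\lceil C_\omega(ND/\delta)^2\rceil$ for a large constant $C_\omega$. Let $\pi_*=\pi^\omega(1-\pi)^{k-\omega}$ be the probability that $\xi$ equals a given name. Put
\begin{gather*}
\tau_0=\pi^{-4\omega-1},\quad\tau_1=\pi^{-5\omega-1},\quad\tau_2=\pi^{-9\omega-1},\quad T_0=3N\tau_2,\quad T=T_0/\pi,\\
\Lambda=100NDT,\quad\gamma=\Lambda^{-7},\quad U=\Lambda^4,\quad M=\Lambda^{10},\quad
\varepsilon=\frac1{8\omega D},\quad\mu=\frac{\gamma\varepsilon}{16\omega+4}.
\end{gather*}
Then $T\pi_*\ge\pi^{-2}$ and $\mu\ge\Lambda^{-10}$. The \emph{level} $L_j$ is $\Lambda^{12}$ for clocks and $\Lambda^{14}$ for gates and recorders. The \emph{gain} $\gamma_j$ is $\gamma_*=1/(2QUT\pi_*)\le1/(2U)$ for students and $\gamma$ for all other neurons.

\paragraph{Initial weights.} Neuron $j$ has a preactivation $\phi_j(z)=\langle V_j,z\rangle$ and is \emph{active} at $z$ if $\phi_j(z)>0$. It also has a subcube of addresses, its \emph{territory}. Initially $\phi_j$ equals the expression in the table, minus $\Lambda^{16}$ times the Hamming distance from $\xi$ to the territory. This is linear in $z$.
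\begin{center}
\begin{tabular}{l|l|l}
neuron & territory & initial value on the territory\\\hline
relay $j$ & $A_j\subseteq\bxi$ & $U-2U|H_j\setminus\bxi|-M|\bxi\setminus H_j|$\\
recorder $j$ of $\tx_l$, reader $G$ & $A_j\subseteq\bxi\subseteq H_G$ & $\mu(2\tx_l-1-2n_0)-M|\bxi\setminus A_j|$\\
recorder $j$ of the label, reader $G$ & $A_j\subseteq\bxi\subseteq H_G$ & $\mu-\gamma n_0/(4\omega)-M|\bxi\setminus A_j|$\\
teacher $(\kappa,l,\pm)$ with gate $G$ & $A_\kappa\subseteq\xi\subseteq A_\kappa\cup A_G$ & $U(2\pm\tx_l)$\\
student $\kappa$ & $\xi\subseteq A_\kappa$ & $\Lambda|\xi\cap A_\kappa|$
\end{tabular}
\end{center}
The \emph{home} of a relay $j$ is $\{A_j\subseteq\bxi\subseteq H_j\}$. The home of a recorder $j$ is $\{\bxi=A_j\}$.

\paragraph{The background.} A fixed function $F(\xi)$ is added to the output. It vanishes except at the following addresses.
\begin{itemize}
\item At the \emph{power addresses} of $j$ it equals $-s_jL_j/\gamma$. For a gate, the power address is $\xi=A_j$. For a clock, it has $\bxi=A_j$ and all mode bits equal to one. For the recorders of a slot, they are the addresses of their home with $n_0\ge1$.
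\item At the \emph{recording addresses} of a slot, which are the addresses of its home with $n_0=0$, it equals $-1-\varepsilon$.
\item At the \emph{teaching address} $\xi=A_\kappa$ it equals $-4B(d+1)U$, which is at most $NU$ in absolute value.
\end{itemize}

\paragraph{Reduced dynamics.} We first study the recursion
\begin{equation}\label{eq:red}
\rho_t=y_t-F(\xi_t)-\sum_js_j\phi_j(z_t)_+,\qquad
V_j\leftarrow V_j+\gamma_js_j\rho_t\mathbf 1\{\phi_j(z_t)>0\}z_t+e_{j,t}.
\end{equation}
The errors, including an initial error $e_{j,0}$, are arbitrary subject to $\|e_{j,t}\|_1\le\Lambda^{-12}$. Their total for each neuron is at most $\Lambda^{-11}<\mu/2$. Section \ref{sec:real} shows that SGD is an instance of \eqref{eq:red}.

A relay or recorder \emph{fires} at the first step at which the address is one of its power addresses and it is active.

\subsection{Bounds for every input sequence}

\begin{lemma}\label{lem:geo}
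(a) A power address lies only in the territories of the neurons to which it belongs. The home of a slot meets only the territories of its recorders.

(b) The home of a relay meets no other home. It meets only the territories of that relay and its senders.

(c) The territory of a teacher of $\kappa$ with gate $G$ meets no home. It meets only the territories of teachers of $\kappa$, of student $\kappa$, and of $G$. It meets that of $G$ only at the \emph{control address} $A_\kappa\cup A_G$.

(d) The territory of student $\kappa$ meets only those of students and, at $\xi=A_\kappa$, those of teachers of $\kappa$.
\end{lemma}

\begin{proof}
Each address in these statements has $\bxi$ contained in a union of at most four specified names. By \eqref{eq:cf}, it contains no other name. An address in the territory of a relay, recorder or teacher contains $A_j$, the name of the slot, or $A_\kappa$, respectively. An address in the territory of student $\kappa$ contains no name except possibly $A_\kappa$. These facts give all the claims apart from two points in (b).

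First, if the homes of distinct relays met, each would be a sender of the other, contradicting acyclicity. Second, suppose that the home of relay $j$ meets the territory of a recorder with reader $G$. The name of the slot lies in $H_j$, so $j$ is a gate. Also $A_j\subseteq H_G$, so $j$ is $G$ or the trigger of $G$. The trigger is a clock, so $j=G$.
\end{proof}

\begin{lemma}\label{lem:bounds}
The following statements hold at all times up to $T$.

(a) Every neuron is inactive outside its territory.

(b) The errors and the steps at non-power addresses move a relay, recorder or teacher by a total $\ell_1$ length of at most $\Lambda^9$.

(c) An unfired relay or recorder is inactive outside its home. A fired one satisfies $L_j/4\le\phi_j\le\Lambda L_j/10$ throughout its territory.

(d) The increases of a teacher's preactivation at any input sum to at most $1$. A student moves by at most $\Lambda/10$ in $\ell_1$.
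\end{lemma}

\begin{proof}
We use induction on time. Suppose that the statements hold before each step so far. Then $|\rho+F(\xi)|\le N\Lambda^{15}/2$ at each of these steps. At non-power addresses this gives $|\rho|\le N\Lambda^{15}$. The total in (b) is therefore at most $\gamma TDN\Lambda^{15}+\Lambda^{-11}\le\Lambda^9$.

At a power address of $j$ we have $|F|\ge\Lambda^{19}$, so $\gamma s_j\rho\in[L_j/2,2L_j]$. If $j$ is active, its preactivation rises at every input by an amount between $L_j/2$ and $2DL_j$. By Lemma \ref{lem:geo}(a), no other power address affects $j$. Its initial values on its territory lie in $[-2kM,U]$, and $2kM\le\Lambda^{11}$. Together with (b), this gives the bounds for a fired neuron. For an unfired neuron outside its home, $\phi_j\le U-M+\Lambda^9<0$. This proves (c).

The absolute outputs of the students sum to at most $N(\omega+1)\Lambda\le\Lambda^2/2$. Each teacher outputs at most $3U+1$, and gates have sign $+$. By Lemma \ref{lem:geo}(c,d), on the territory of a teacher or student,
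\begin{equation}\label{eq:small}
\rho\le5NU,\qquad\text{and}\qquad|\rho|\le5NU\ \text{ unless a gate is active.}
\end{equation}
The increases for a teacher thus sum to at most $5\gamma TDNU+\Lambda^{-11}\le1$. No gate is active on a student's territory, so a student moves by at most $5\gamma_*TDNU+\Lambda^{-11}\le\Lambda/10$. This proves (d). Finally, no neuron has moved by more than $\Lambda^{15}$, so the penalty $\Lambda^{16}$ gives (a).
\end{proof}

By Lemmas \ref{lem:geo}(b) and \ref{lem:bounds}, the only neurons that can be active on the home of a relay are the relay and its fired senders.

\begin{lemma}[Relays]\label{lem:relay}
The clock $C_0$ fires at the first visit to its power address. For any other relay $j$:

(a) It does not fire before its trigger. It never fires if one of its blockers fires before its trigger.

(b) Suppose that none of its blockers ever fires. If its trigger fires, then the address $H_j$ is visited, and then its power address is visited, then $j$ has fired by the last of these steps.
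\end{lemma}

\begin{proof}
(a) Consider an initial period throughout which either the trigger is unfired or a blocker has fired. We show by induction that $\phi_j$ has risen by at most $1$ at every input.

Given this bound, $j$ can be active only when $\bxi=H_j$. Such an address is not a power address, has $F=0$, and lies in the territories of all senders of $j$. If the trigger is unfired, all active neurons have the sign of $j$, so $s_j\rho\le1$. If a blocker has fired, then $s_j\rho\le1+\Lambda^{13}/10-\Lambda^{14}/4<0$. The total rise is therefore at most $\gamma TD+\Lambda^{-11}\le1$. In particular, $j$ does not fire during this period.

(b) Before $j$ fires, every step at which it is active has $s_j\rho\ge-1-\phi_j\ge-2\Lambda^9$. The decreases of $\phi_j$ at any input thus sum to at most $2\gamma TD\Lambda^9+\Lambda^{-11}\le U/2$. Hence $j$ stays active when $\bxi=H_j$. This also proves the claim for $C_0$, whose power address has $\bxi=H_j$.

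At a visit to $H_j$ after the trigger has fired, $s_j\rho\ge\Lambda^{12}/4-2\Lambda^9\ge\Lambda^{12}/8$. So $\phi_j$ rises everywhere by at least $\Lambda^5/8\ge7\omega U$. Its initial value on its home is at least $-6\omega U$. From then on $j$ is active on its whole home until it fires.
\end{proof}

\subsection{Execution of the circuit}

Let $\mathcal E$ be the event, determined by the noise, that the following three conditions hold.
\begin{enumerate}
\item[(E1)] For $v\in\{4\omega,5\omega,9\omega\}$, each address with at most $v$ ones appears in every window of $\pi^{-v-1}$ consecutive steps up to time $T$.
\item[(E2)] For each slot, the first two visits to its recording addresses are more than $\tau_0$ steps apart.
\item[(E3)] Up to time $T_0$, the visits to power addresses of clocks are more than $3\tau_1$ steps from each other and from time $0$.
\end{enumerate}
An address with $v$ ones has probability between $\pi^v/2$ and $\pi^v$. The recording addresses of a slot have total probability at most $\pi^{5\omega}$. The power addresses of clocks have total probability at most $N\pi^{9\omega}$. Union bounds give
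\[
\Pr(\mathcal E^c)\le3TD^{9\omega}e^{-1/(2\pi)}+N\tau_0\pi^{5\omega}+(1+T_0N\pi^{9\omega})\,3\tau_1N\pi^{9\omega}.
\]
The last two terms are at most $N\pi^{\omega-1}$ and $12N^3\pi^{4\omega-2}$. So $\Pr(\mathcal E^c)\le\delta/3$ when $C_\omega$ is large.

Assign to each slot the sample at the first visit to its recording addresses. Slots never visited are assigned the earliest unused positions. The positions are distinct and depend only on the noise, so the assigned samples are i.i.d.\ from $P$. Let $\psi_\kappa$ and $h$ be computed from them.

\begin{lemma}\label{lem:exec}
On $\mathcal E$, every step $t>T_0$ with $\xi_t=A_\kappa$ satisfies $|s_\kappa\rho_t-2U\langle\psi_\kappa,\tx_t\rangle|\le\Lambda^2$.
\end{lemma}

\begin{proof}
\emph{Recorders.} Before the first recording visit of a slot, its recorders are never active. Let $(x,y)$ be the sample at that visit. The active recorders are that of the label and those with $\tx_l=1$. Their outputs sum to at most $2N\mu\le\varepsilon/2$. Hence $\rho\in[\varepsilon/2,\varepsilon]$ if $y=-1$, and $\rho\in[2,3]$ if $y=1$.

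An active recorder of $\tx_l$ rises by at least $\gamma\varepsilon/2=(8\omega+2)\mu$. Its initial value on its home is at least $-(8\omega+1)\mu$, so it becomes active on its whole home. The same holds for the label recorder if $y=1$, since it rises by at least $2\gamma$. If $y=-1$, it rises by at most $\gamma\varepsilon D=\gamma/(8\omega)$ and stays inactive at the power addresses.

By (E1) and (E2), a power address of the slot is visited within $\tau_0$ steps, before the second recording visit. Exactly the recorders whose bit is $1$ then fire. They include the recorder of $\tx_0$, which makes $\rho<0$ at all later recording visits. The other recorders can therefore rise only through errors, and they never fire. All slots have settled by time $\tau_1+\tau_0$.

\emph{Clocks and gates.} By Lemma \ref{lem:relay} and (E1), the clocks fire in order, each within $\tau_0+\tau_2$ steps of the previous one. All have fired by time $2N\tau_2$. By (E3), their firing times exceed $3\tau_1$ and are more than $3\tau_1$ apart.

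We claim that $G_i$ fires if and only if its Boolean value is $1$, and that it then fires within $2\tau_0$ steps of its trigger. By induction on $i$, its blockers of value $1$ fire before its trigger $C_{2i-1}$, and its other blockers never fire. Lemma \ref{lem:relay} and (E1) give the claim.

\emph{Teachers.} Consider a teacher with gate $G$. Until its control address is visited with $G$ fired, no gate is active at any step in its territory. By \eqref{eq:small}, it moves by at most $1$ during that period. If $G$ has value $0$, the teacher therefore outputs $U(2\pm\tx_l)$ on its territory at all times, up to an error of $1$.

If $G$ has value $1$, the control address is visited within $\tau_0$ steps of its firing, and so before $T_0$. There the teacher is active and $\rho\le1-\Lambda^{14}/4$. Its preactivation falls by at least $\Lambda^7/8$. By Lemma \ref{lem:bounds}(d), it is never active again.

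After time $T_0$, the background and the surviving teachers at $\xi=A_\kappa$ thus sum to $-2s_\kappa U\langle\psi_\kappa,\tx\rangle$, up to an error of $N$. The label and the student contribute at most $1+\Lambda^2/2$.
\end{proof}

\subsection{The students}

Let $\bar V_\kappa$ be the part of $V_\kappa$ that multiplies $\tx$. Its initial value is zero. Student $\kappa$ is always active at its teaching address, since $\phi_\kappa\ge\omega\Lambda-\Lambda/10$ there. At the other addresses of its territory, $|\rho|\le\Lambda^2$. Define
\[
\Sigma_\kappa=\frac1{T\pi_*}\sum_{T_0<t\le T}\mathbf 1\{\xi_t=A_\kappa\}\,\tx_t\tx_t^\top,\qquad
Y_\kappa=\#\{t\le T_0:\xi_t=A_\kappa\}.
\]
On $\mathcal E$, Lemma \ref{lem:exec} and \eqref{eq:small} give, at time $T$,
\[
\|\bar V_\kappa-\Sigma\psi_\kappa/Q\|_1\le
\big(\gamma_*TD\Lambda^2+\Lambda^{-11}\big)+5\gamma_*NUD\,Y_\kappa+B\sum_{l,l'}|(\Sigma_\kappa-\Sigma)_{ll'}| .
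\]
The first term is at most $1/\Lambda\le\pi$. The second has expectation at most $3ND\pi$, because $\E Y_\kappa=\pi T\pi_*$. Each entry of $\Sigma_\kappa-\Sigma$ has bias at most $T_0/T=\pi$ and variance at most $1/(T\pi_*)\le\pi^2$. So the third term has expectation at most $2BD^2\pi$.

The sum of the right sides over $\kappa$ has expectation at most $6N^2D^2\pi$. For large $C_\omega$, it is at most $\delta/3$ with probability at least $1-\delta/3$.

At $\xi=0$ the background vanishes and only students can be active. The output there is $\sum_\kappa s_\kappa\langle\bar V_\kappa,\tx\rangle_+$. The ReLU is $1$-Lipschitz, so by Lemma \ref{lem:circuit} this output is within $2\delta/3$ of $h$ in $L^2(P)$, with probability at least $1-\delta$.

\subsection{From SGD to the reduced dynamics}\label{sec:real}

For each address $\xi^*$ with $F(\xi^*)\ne0$, add a \emph{source} neuron. It has the sign of $F(\xi^*)$, preactivation $|F(\xi^*)|(1-2\|\xi-\xi^*\|_1)$, and gain $\gamma_j=\eta$. There are at most $2^{8\omega}N\le\Lambda$ sources, and their initial outputs sum to $F$.

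Take $\eta\le\min(\gamma,\gamma_*)$ and initialize every neuron by
\[
a_j(0)=s_j\sqrt{\gamma_j/\eta},\qquad w_j(0)=V_j(0)/|a_j(0)| .
\]
Put $V_j(t)=|a_j(0)|w_j(t)$ and $r_j(t)=a_j(t)/a_j(0)$. Then $f=\sum_js_jr_j(\phi_j)_+$. With $\rho'=y-f(z)$, the update \eqref{eq:sgd} is exactly
\[
V_j\leftarrow V_j+\gamma_js_jr_j\rho'\mathbf 1\{\phi_j(z)>0\}z,\qquad
r_j\leftarrow r_j+(\eta^2/\gamma_j)\,s_j\rho'\phi_j(z)_+ ,
\]
where $\eta^2/\gamma_j\le\eta$. Let $\zeta=\eta^2$. Since $1\le|a_j(0)|\le\eta^{-1/2}$, perturbations of size $\zeta$ change $r_j$ and $V_j$ by at most $D\eta$ per step.

Suppose that so far the $N$ original neurons have followed \eqref{eq:red}, all $|r_j-1|\le1$, and every source has moved by at most $1$. By Lemma \ref{lem:bounds}, all preactivations and residuals so far are at most $\Lambda^{O(1)}$ in absolute value. Here and below the exponents are absolute constants.

Summing the updates shows that $|r_j-1|$ and the displacements of the sources are at most $\eta\Lambda^{O(1)}$, also after the next step. It follows that $|\rho'-\rho|\le\eta\Lambda^{O(1)}$. So the next update of each original neuron has the form \eqref{eq:red}, with $\|e_{j,t}\|_1\le\eta\Lambda^{O(1)}$. Choosing $\eta=\Lambda^{-C}$ for a large absolute constant $C$ closes the induction. If the second layer is not trained, we simply omit the update of $r_j$.

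Finally, $f_0(1,x,0)$ and the effect of the factors $r_j$ on $f_T(1,x,0)$ are together at most $\eta\Lambda^{O(1)}\le\delta/3$. Since $\Lambda$ is polynomial, so are all the quantities in the theorem. \qed

\section{Proofs for the linear loss}

\subsection{Proof of Theorem \ref{thm:lower}}

We use the following form of Raz's theorem \cite{R}. There is $c_0>0$ such that, for all large $d$, the following holds. A branching program of width at most $2^{d^2/25}$ that reads at most $2^{c_0d}$ samples $(x,\chi_I(x))$, with independent uniform $x$ and uniform $I\subseteq[d]$, outputs $I$ with probability at most $2^{-c_0d}$. The transitions and the output map are arbitrary. By averaging, they may also depend on independent randomness.

Put $c_1=\min(1/200,c_0/28)$. Condition on the initialization, the step sizes and the noise. With the linear loss, the update of $(a_j,w_j)$ depends only on $(a_j,w_j)$ and the current sample. This state takes at most $(2d+2)(2b+2)\le d^2/25$ bits, and its final value determines $g_j$.

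Let $\hat g_j(I')=2^{-d}\sum_xg_j(x)\chi_{I'}(x)$. Consider the program that simulates neuron $j$ and outputs $I'$ with probability $\hat g_j(I')^2/\|g_j\|_2^2$. If $g_j=0$, it outputs any set and we read the ratio as $0$. Raz's theorem gives
\[
\E\big[\hat g_j(I)^2/\|g_j\|_2^2\big]\le2\cdot2^{-c_0d},
\]
where the factor $2$ accounts for conditioning on $I\ne\emptyset$.

By Markov's inequality, $|\hat g_j(I)|\le2^{-c_0d/4}\|g_j\|_\infty$ for all $j$, except with probability $2m2^{-c_0d/2}\le2^{-c_1d}$. Since $\Delta(g)=\sum_j\hat g_j(I)$ and $c_0/4\ge7c_1$, the first claim follows.

For the ReLU, $\|g_j\|_\infty\le2(d+1)2^{2b}$. The values of $g$ are multiples of $2^{-2b}$, so either $g=0$ or $\|g\|_\infty\ge2^{-2b}$. Hence
\[
|\Delta(g)|\le2(d+1)2^{4b-6c_1d}\|g\|_\infty\le2^{-c_1d}\|g\|_\infty
\]
for large $d$. \qed

\subsection{Proof of Theorem \ref{thm:three}}

Write the trainer as a circuit of $J$ NOR gates in topological order, with $J$ polynomial in $S$. For each $(\kappa,l)$, give it $S$ positive and $S$ negative output gates. Encode $u_{\kappa l}$ as the number of negative gates of value $1$ minus the number of positive gates of value $1$. Put $T=n+J$, $D=d+1$ and $Z=100D$. We first take the upper layers to be fixed, and train the first-layer weights $V_j$ with step size $1$.

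\emph{Cells.} A cell is a pair of first-layer neurons $j^+,j^-$ with a common initial preactivation $\varphi(x)\in[1,2]$. We take $\varphi=1$ unless stated otherwise. The \emph{value} $v$ of the cell is the sum of the two outputs. \emph{Writing} the cell at step $t$ adds $\pm y_tZ\tx_t$ to $V_{j^\pm}$. One neuron is then inactive everywhere, and the other outputs $\varphi(x)+Z\langle\tx_t,\tx\rangle$. So $v\le4$ before writing, and $Z\le v\le2ZD$ afterwards.

A \emph{label cell} has only the neuron $j^+$. After writing, its value is in $[Z,2ZD]$ if $y_t=1$, and is $0$ otherwise.

We use a clock cell for each $t\le T$, with value $v_t$, and put $v_0=Z$. We also use one cell for each input bit and each gate, with label cells for the labels. An output gate with coordinate $l$ has a second cell, with $\varphi=1+\tx_l$. Finally, we add first-layer neurons with outputs $Z(1-x_l)$.

\emph{Instructions.} An instruction has a time $t$, at most two inhibitors with values $v',v''$, and at most two target cells. Absent inhibitors have value zero. Put
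\[
\Phi=v_{t-1}-Z/2-2D(v_t+v'+v'').
\]
Let $\Psi$ be the sum, over the targets, of the output of $j^+$ minus the output of $j^-$. For a label cell, replace the output of $j^-$ by $1$. The instruction consists of two second-layer units with preactivations $\Phi+Z\Psi/A$ and $\Phi$, and output weights $A$ and $-A$, where $A=4Z^2D$. Note that $|Z\Psi/A|\le1$.

If $v_{t-1}\ge Z$ and $v_t,v',v''\le4$, then $\Phi\ge Z/4$. Both units are active and together contribute $Z\Psi$. The gradient step then writes the targets and changes nothing else. If $v_{t-1}\le4$, or if one of $v_t,v',v''$ is at least $Z$, then $\Phi\le-Z/4$ and both units are inactive.

At each time $t$, an instruction without inhibitors writes clock cell $t$. For $t\le n$, it also writes the label cell of sample $t$. For $t\le n$ and each $l$, an instruction inhibited by $Z(1-x_l)$ writes the cell of bit $l$ of sample $t$. At time $n+i$, an instruction inhibited by the cells of the inputs of gate $i$ writes the cells of gate $i$.

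By induction, only instructions of time $t$ are active at step $t$. Each cell is written at most once, and the cells of a gate are written exactly when its value is $1$. After step $T$, all instructions are inactive.

\emph{Output.} For an output gate, the value of the second cell minus that of the first is $2\tx_l$ before writing and $\tx_l$ afterwards. For each $\kappa$, add a second-layer unit whose preactivation is the sum of these differences over the positive gates of $\kappa$, minus their sum over its negative gates. Give it the output weight $\iota s_\kappa/W$. Its preactivation is $0$ at the start and $\langle u_\kappa,\tx\rangle$ at the end. Also, every $\Psi$ vanishes at the start. If we ignore the gradient through the output units, then $f_0=0$ and $f_T=\iota h$.

\emph{Training all layers.} Let $\Gamma'$ be the second-layer matrix just described. Put $w_j=\sqrt\eta\,V_j$ and $\Gamma=\Gamma'/\sqrt\eta$, which leaves $f$ unchanged. SGD with step size $\eta$ then trains $V$ with step size $1$, trains $\Gamma'$ with step size $\eta^2$, and trains the $a_i$ and $c_i$ with step size $\eta$. Take $\eta=\iota^2$ and rounding errors of at most $\eta^2$.

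While all these parameters are within $1$ of the ideal run above, the upper layers move by at most $\eta\,\mathrm{poly}(S)$ in total. The output units contribute at most $\iota\,\mathrm{poly}(S)$ to the first-layer gradient. With the linear loss, that gradient depends on $V$ only through the activation patterns. So, while the cells and instructions have their ideal patterns, $V$ stays within $\iota\,\mathrm{poly}(S)$ of the ideal run. The neurons $Z(1-x_l)$ have ideal gradient zero, whatever their pattern.

All ideal preactivations of cells and instructions have absolute value at least $1$. For a small inverse polynomial $\iota$, induction on time shows that their patterns are preserved at every input. At the end only the output units can be active in the second layer, and $\|g/\iota-h\|_\infty\le\iota\,\mathrm{poly}(S)\le\delta$. \qed

\section{Proofs of the testing statements}

\begin{proof}[Proof of Lemma \ref{lem:test}]
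The variables $y_ig(x_i)/R$ are independent, lie in $[-1,1]$, and have mean $\Delta(g)/R$, which is zero under $H_0$. Hoeffding's inequality gives the first two claims. Put $\lambda=\sqrt{2\log(1/\alpha)}$ and $v=\sqrt{n_{te}}\,|\Delta(g)|/R$. The same inequality bounds the power by $\exp(-(\lambda-v)_+^2/2)\le\alpha e^{\lambda v}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:power}]
Apply either theorem with $\delta=\min(\beta,\Delta_0/2)$. In the three-layer case, rescale $g$ by $1/\iota$. With probability at least $1-2\beta$, we have $\Delta(g)\ge\Delta(h)-\|g-h\|_{L^2(P)}\ge\Delta_0/2$. The bounds on the parameters give a polynomial $R\ge\|g\|_\infty$. Lemma \ref{lem:test} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:parity}]
Under a parity alternative, $x$ is uniform, so $2d$ samples determine $I$ with probability at least $1-2^{-d}$. In that case \eqref{eq:parity} has $\Delta(h)=1$. Part (i) follows from Corollary \ref{cor:power} with $\beta/3$ in place of $\beta$, taking $c$ in Theorem \ref{thm:two} so small that $k\le d$.

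For (ii), Theorem \ref{thm:lower} and Lemma \ref{lem:test} bound the power, averaged over $I$, by
\[
2^{-c_1d}+\alpha\exp\big(2^{-c_1d/2}\sqrt{2\log(1/\alpha)}\big)=\alpha+o(1).\qedhere
\]
\end{proof}

\end{document}
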